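# Exact Conditions for the Convergence of Probabilistic Search

Claude

*Autonomous unpublished manuscript*

*Abstract*—Devroye's probabilistic search compares a basepoint with a trial point by means of fresh noisy averages and a threshold that tends to zero. We ask which number sequences make it converge for every environment of a given noise class and every rule for the nonexploratory trial points. For finite strategy sets, necessary and sufficient conditions are found, both in probability and with probability one, for sub-Gaussian noise and for noise with a $p$th moment, $p\ge1$. For arbitrary strategy sets, explicit criteria are given for sub-Gaussian noise and for $p>1$. These are necessary as well as sufficient if the exploration probability stays away from one and, in the moment case, the trial sample is no larger than the basepoint sample. With zero threshold, constant exploration probability, nondecreasing sample sizes and sub-Gaussian noise, the critical sample size for convergence with probability one is $\log j$ on finite sets. On arbitrary sets it is $\log^2j$, or $\log^2j/\log\log j$ for pure random search.

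## I. Introduction

Devroye [1] proposed to select the best of finitely many strategies by a random search of the kind studied by Gurin [2]. At iteration $j$, a stored strategy and a trial strategy are each measured at least $n_j$ times. The trial strategy is drawn from a fixed distribution with probability $\alpha_j$, and by an arbitrary rule otherwise. It replaces the stored one if its average is smaller by more than $\varepsilon_j$.

Theorem 1 of [1] assumes a unique best strategy, $\sum\alpha_j=\infty$ and $\varepsilon_j\to0$. For noise with a moment of order $p\ge2$, it gives convergence with probability one if $\sum n_j^{-p/2}<\infty$, and in probability if $\alpha_jn_j^{p/2}\to\infty$. (We read condition (18) of [1] with the exponent used in its proof.) For bounded or Gaussian noise, $n_j/\log j\to\infty$ gives convergence with probability one.

Noisy random search on general domains was considered in [3]–[5], and sample size schedules for discrete problems in [6]. Recently, Zhou and Jiang [7] proved almost sure convergence of blind random search with averaging and thresholding. They show that the comparison error eventually stays below the threshold, after which the search is monotone. Zhou and Spall [8] obtain rates of convergence. To our knowledge, the convergent schedules for the procedure of [1] have not been characterized.

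Theorem 1 below gives this characterization for finite sets, with no monotonicity assumption on the sequences. The exponent $p/2$ becomes $p-1$, the boundary case is included, and neither a variance nor a unique optimum is needed.

Theorem 2, the main result, removes the finiteness of the strategy set. The basepoint can then climb through many small wrong decisions, and convergence depends on whether exploration interrupts each climb in time. The resulting criterion is exact under the restrictions stated in the abstract. It covers schedules whose comparison errors exceed the threshold infinitely often. Theorem 3 shows that such climbs occur even with independent uniform trial points on an interval.

The use of complete convergence along subsequences in Theorem 1 is related to [9], [10]. The blocking in Theorem 2 is in the spirit of Prokhorov's criterion for the strong law [11].

## II. The Search Procedure

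Let $Z$ be a measurable space of strategies. The response to $z$ is $Q(z)+\xi_z$, where $E\xi_z=0$ and the law of the response is measurable in $z$. The environment is of the

- *$L_p$ type*, $1\le p<\infty$, if $\sup_zE|\xi_z|^p<\infty$;
- *sub-Gaussian type* if $Ee^{u\xi_z}\le e^{vu^2}$ for some $v$ and all $u,z$.

The second class contains the $L_\infty$ type (uniformly bounded noise) and the $G$ type (Gaussian noise with bounded variances) of [1]. A *light class* means any one of these three classes. The results are the same for each.

A *schedule* consists of numbers $\alpha_j\in[0,1]$, positive integers $\lambda_{Bj},\lambda_{Tj}$, and thresholds $\varepsilon_j\ge0$. As in [1], **we assume throughout that $\varepsilon_j\to0$**. Let $\mathcal F_j$ be the past before iteration $j\ge1$, and let $w_j$ be the basepoint.

1) Draw $w_j^*$ from $\alpha_jp_0+(1-\alpha_j)p_{1j}$. The distribution $p_0$ is fixed, and $p_{1j}$ may depend on $\mathcal F_j$ in any way.

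2) Average $\lambda_{Bj}$ new responses to $w_j$ and $\lambda_{Tj}$ new responses to $w_j^*$, all conditionally independent. Call the averages $\zeta_j$ and $\zeta_j^*$.

3) Put $w_{j+1}=w_j^*$ if $\zeta_j^*<\zeta_j-\varepsilon_j$, and $w_{j+1}=w_j$ otherwise.

Write $Q_j=Q(w_j)$, and let $q^*$ be the essential infimum of $Q$ under $p_0$. The search *converges with probability one* if $\limsup Q_j\le q^*$ almost surely. It *converges in probability* if $P\{Q_j>y\}\to0$ for all $y>q^*$. For finite $Z$, positive $p_0$ and a unique optimum, these are the conclusions of [1, Theorem 1].

A schedule is *strongly* (*weakly*) *consistent* for a class if convergence with probability one (in probability) holds for every environment in the class and all $p_0$, $\{p_{1j}\}$ and $w_1$.

Put

$$n_j=\min(\lambda_{Bj},\lambda_{Tj}),\qquad h_j=n_j^{1/p-1},\qquad A(J)=\sum_{j\in J}\alpha_j .$$

When $\sum\alpha_j=\infty$, define for integers $k,t\ge1$

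$$I(k,t)=\{j:\ k\le\alpha_1+\cdots+\alpha_j<k+t\}.$$

The *blocks* $I(k,1)$ are consecutive nonempty finite intervals, and $t-1<A(I(k,t))<t+1$. The letter $C$ denotes constants that may change from line to line.

Let $\Delta_j=(\zeta_j-Q(w_j))-(\zeta_j^*-Q(w_j^*))$. A trial point that is worse by $s$ is accepted exactly when $\Delta_j>s+\varepsilon_j$. Conditionally on the past and the trial point, for some $b\in(0,1)$ and all $x>0$,

$$P\{\pm\Delta_j>x\}\le e^{-bn_jx^2}\qquad\text{(light classes)},\tag{1}$$

$$P\{|\Delta_j|>x\}\le C\Big(\frac{h_j}{h_j+x}\Big)^p+Ce^{-bn_jx^2}\qquad(L_p,\ p>1).\tag{2}$$

The first is Chernoff's bound. The second follows from

$$P\{|\bar\xi_n|>x\}\le Cn^{1-p}x^{-p}+2e^{-bnx^2},$$

where $\bar\xi_n$ is an average of $n$ i.i.d. centered variables and the constants depend only on $p$ and the moment bound. This is the Fuk–Nagaev inequality for $p\ge2$ [12], and a consequence of [13] for $p<2$. For $x<h_j$, (2) is trivial.

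For lower bounds, let $\xi$ be standard normal or equiprobable on $\pm1$. By the normal tail estimate or Stirling's formula, there is $K\ge1$ with $P\{\bar\xi_n>x\}\ge K^{-1}e^{-Knx^2}$ for all $n$ and $0\le x\le1/2$. Put $\kappa=1/(2K)$.

Suppose that the point with the smaller sample has noise $\sigma\xi$ and the other has symmetric noise. A trial point worse by at most $s$ is then accepted with probability at least

$$\kappa\exp\{-Kn_j(s+\varepsilon_j)^2/\sigma^2\},\qquad s+\varepsilon_j\le\sigma/2.\tag{3}$$

Given $c\in(0,1)$, the choice $\sigma=\max(4,\sqrt{2K/c})$ gives the lower bound

$$\kappa\exp\{-cn_j(s^2+\varepsilon_j^2)\},\qquad s,\varepsilon_j\le1.\tag{4}$$

Finally, put $U_j=(Q_{j+1}-Q_j)^+$ and $U(J)=\sum_{j\in J}U_j$.

*Lemma 1:* Let $n_j\to\infty$. Let the environment be light, or $L_p$ with $p>1$, or $L_1$ with $Z$ finite. Fix $y>q^*$ and $\delta>0$, and put $\rho=p_0\{Q\le y\}/2$. For every interval $J$ that starts late enough,

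$$P\{Q_j>y+\delta\text{ for all }j\in J\cup\{1+\max J\}\}\le e^{-\rho A(J)}.\tag{5}$$

If the interval $J'$ immediately follows $J$, then

$$P\{\max_{j\in J'}Q_j>y+3\delta\}\le e^{-\rho A(J)}+P\{U(J)>\delta\}+P\{U(J')>\delta\}.\tag{6}$$

*Proof:* By (1), (2) or the weak law, $\Delta_j\to0$ in probability, uniformly over pairs of strategies. Hence, for large $j$, $P\{Q_{j+1}\le y\mid\mathcal F_j\}\ge\rho\alpha_j$ on $\{Q_j>y+\delta\}$. This gives (5). Outside the event in (5), $\max_{J'}Q_j\le y+\delta+U(J)+U(J')$. ∎

## III. Theorem of Convergence for Finite Sets

Let $\nu_m(J)$ count the $j\in J$ for which $\lambda_{Bj}$ or $\lambda_{Tj}$ lies in $[2^m,2^{m+1})$. Put

$$W_p(J)=\sup_{m\ge0}2^{-m(p-1)}\nu_m(J).$$

*Theorem 1:* Consider environments with finitely many strategies. In every class below, weak consistency requires $\sum\alpha_j=\infty$ and $n_j\to\infty$. Assume these two conditions.

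i) For the $L_p$ class, $1\le p<\infty$, the schedule is strongly consistent if and only if $W_p(\mathbb N)<\infty$. It is weakly consistent if and only if $\sup_kW_p(I(k,1))<\infty$.

ii) For a light class, it is strongly consistent if and only if $\sum_je^{-cn_j}<\infty$ for all $c>0$. It is weakly consistent if and only if $\sum_{j\in I(k,1)}e^{-cn_j}\to0$ for all $c>0$.

*Proof of sufficiency:* We may assume that $Q$ is not constant. Let $D$ be the least positive difference between its values. Let $\gamma_j$ be the largest probability, over pairs of strategies, that a strictly worse trial point is accepted at iteration $j$.

If $\sum\gamma_j<\infty$, then $Q_j$ is eventually nonincreasing, and (5) gives convergence with probability one. If $\sum_{I(k,1)}\gamma_j\to0$, apply (6) to $I(k,t)$ and $I(k+t,1)$. Letting $k\to\infty$ and then $t\to\infty$ gives convergence in probability. Part ii) now follows from (1).

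For i), we use the Baum–Katz theorem in maximal form [14], [15]. For partial sums $S_i$ of i.i.d. centered variables with a finite $p$th moment, $p\ge1$, it states that

$$\sum_nn^{p-2}P\{\max_{i\le n}|S_i|>xn\}<\infty\qquad\text{for all }x>0.$$

Let $v_m$ be the maximum of $P\{|\bar\xi_{z,n}|>D/2\}$ over $z$ and $2^m\le n<2^{m+1}$. Each of these probabilities is at most $P\{\max_{i\le N}|S_i|>DN/8\}$ for every $N\in[2^{m+1},2^{m+2})$. Since $Z$ is finite, $\sum2^{m(p-1)}v_m<\infty$.

With $m_0=\lfloor\log_2\min_Jn_j\rfloor$, we have

$$\sum_{j\in J}\gamma_j\le2\sum_{m\ge m_0}\nu_m(J)v_m\le2W_p(J)\sum_{m\ge m_0}2^{m(p-1)}v_m .$$

Take $J=\mathbb N$ or $J=I(k,1)$. In the second case $m_0\to\infty$.

*Proof of necessity:* Take two strategies with $Q(z_1)=0$, $Q(z_2)=1$ and the same symmetric noise. Let $p_0$ be uniform, let $p_{1j}$ be concentrated at $z_2$, and let $w_1=z_2$. If $\sum\alpha_j<\infty$, then with positive probability $z_1$ is never tried. So assume $\sum\alpha_j=\infty$.

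The basepoint leaves $z_1$ with probability at least $\gamma_j/2$. Convergence with probability one therefore requires $\sum\gamma_j<\infty$.

With probability at least $e^{-2}$, all trial points in $I(k,1)$ equal $z_2$. Given this, the block ends at $z_2$ with probability at least $1-\exp(-\sum_{I(k,1)}\gamma_j)$. Convergence in probability therefore requires $\sum_{I(k,1)}\gamma_j\to0$.

By (4), for each $c\in(0,1)$ the noise can be chosen so that $\gamma_j\ge\kappa e^{-2cn_j}$ for large $j$. This proves ii), and it shows that $n_j\to\infty$ is necessary in every class.

Suppose that a condition in i) fails. Each $\nu_m(\mathbb N)$ is finite, so there are $m_1<m_2<\cdots$ and sets $J_i$ with

$$\nu_{m_i}(J_i)\ge2^{i+m_i(p-1)}.$$

Here $J_i=\mathbb N$ in the strong case, and $J_i$ is a block in the weak case. Put $\chi_i=2^{-i-m_ip}$. Let the noise take each of the values $\pm4\cdot2^{m_i}$ with probability $\chi_i/2$, $i\ge1$, and be zero otherwise. Its $p$th absolute moment is $4^p$.

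For $2^{m_i}\le n<2^{m_i+1}$, Lévy's inequality for symmetric summands gives

$$P\{\bar\xi_n>2\}\ge\tfrac14P\{\max_{l\le n}|\xi_l|>2n\}\ge2^{m_i}\chi_i/8 .$$

The indices counted by $\nu_{m_i}(J_i)$ tend to infinity with $i$. For large $i$, each has $\varepsilon_j\le1$, and hence $\gamma_j\ge2^{m_i}\chi_i/16$ by symmetry. These $\gamma_j$ sum to at least $1/16$, which violates the corresponding requirement above. ∎

*Remark 1:* For $p>1$, $W_p(\mathbb N)<\infty$ is equivalent to $\#\{j:n_j\le x\}=O(x^{p-1})$. For nondecreasing $n_j$, this says

$$\liminf n_j\,j^{-1/(p-1)}>0 .$$

In particular, $n_j=j$ is enough for finite variance, although $\sum1/n_j$ diverges. For $p=1$, the choice $\lambda_{Bj}=\lambda_{Tj}=2^j$ works.

*Remark 2:* The weak criterion in i) holds whenever $\liminf\alpha_jn_j^{p-1}>0$, because each block has $A(I(k,1))<2$. The sufficiency of the strong criterion in ii) is already implicit in the proof in [1].

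## IV. Arbitrary Strategy Sets

For $c\in(0,1)$, put

$$\theta_j=\sqrt{n_j}+n_j\varepsilon_j,\qquad d_j(c)=n_j^{-1/2}e^{-cn_j\varepsilon_j^2},$$

$$g_j(c,t)=\begin{cases}d_j(c)+\dfrac{t}{n_j}\,\mathrm{Ind}\{\theta_j\le t\},&\text{light classes},\\[2mm] d_j(c)+h_j^p(h_j+\varepsilon_j)^{1-p},&L_p\text{ class}.\end{cases}$$

Define, with $\inf\emptyset=\infty$,

$$\tau_k(c)=\inf\Big\{t\ge1:\ \sum_{j\in I(k,t)}g_j(c,t)\ge c\Big\}.\tag{7}$$

Informally, $\tau_k(c)$ is the number of blocks that a climb of height about $c$ needs if it starts in block $k$. The sum in (7) is nondecreasing in $t$, and $\tau_k(c)$ is nondecreasing in $c$.

*Theorem 2:* Let $\sum\alpha_j=\infty$. Consider a light class, or the $L_p$ class with $1<p<\infty$, on arbitrary strategy sets.

i) The schedule is weakly consistent if

$$\tau_k(c)\to\infty\qquad\text{for all }c\in(0,1).\tag{8}$$

ii) It is strongly consistent if

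$$\sum_ke^{-c\tau_k(c)}<\infty\qquad\text{for all }c\in(0,1)\tag{9}$$

and, in the $L_p$ case, $\sum n_j^{1-p}<\infty$.

iii) Suppose that $\limsup\alpha_j<1$ and, in the $L_p$ case, that $\lambda_{Tj}\le\lambda_{Bj}$ for large $j$. Then the conditions in i) and ii) are also necessary.

The assumption $\sum\alpha_j=\infty$ is necessary by Theorem 1. The restriction $\lambda_{Tj}\le\lambda_{Bj}$ holds under condition (32) of [1], which is used there to prove optimality.

*Lemma 2:* Let $n_j\to\infty$, and fix the environment and $\delta>0$. There are $c,c',C>0$ such that, for large $k$, all $1\le t<\tau_k(c)$ and $J=I(k,t)$,

$$P\{U(J)>\delta\}\le\begin{cases}e^{-c't},&\text{light classes},\\ C\sum_{j\in J}n_j^{1-p},&L_p\text{ class}.\end{cases}$$

*Proof:* Let $q_j(s)$ be the right side of (1) or (2) at $x=s+\varepsilon_j$. Given the past and the trial point, $U_j$ takes at most one nonzero value. Hence

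$$E\{e^{uU_j}\mid\mathcal F_j\}\le1+\sup_{s>0}q_j(s)(e^{us}-1).\tag{10}$$

For $0\le u\le b\theta_j$, the inequality $e^{us}-1\le us\,e^{us}$ gives

$$e^{-bn_j(s+\varepsilon_j)^2}(e^{us}-1)\le us\,e^{b(\sqrt{n_j}s-n_js^2)}e^{-bn_j\varepsilon_j^2}\le Cu\,d_j(b).\tag{11}$$

We take $c\le b$, so that $d_j(b)\le d_j(c)$. The constants $C$ below do not depend on $c$.

In a light class, let $u=bt$. If $t<\theta_j$, use (11). If $t\ge\theta_j$, then $t^2\ge n_j$, and the right side of (10) is at most $1+e^{bt^2/(4n_j)}\le e^{t^2/n_j}$. In both cases it is at most $\exp(Ct\,g_j(c,t))$. Successive conditioning gives

$$P\{U(J)>\delta\}\le e^{-b\delta t+Cct}.$$

It remains to choose $c$ small.

In the $L_p$ class, let $\pi=\sum_Jh_j^p=\sum_Jn_j^{1-p}$. We may assume $\pi<1$. By (2), $P\{\max_JU_j>\delta/4\}\le C\pi$. Put

$$U_j'=U_j\,\mathrm{Ind}\{U_j\le\delta/4\},\qquad u=(2/\delta)\log(1/\pi).$$

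For large $k$ and $j\in J$, we have $u\le(2/\delta)(p-1)\log n_j\le b\theta_j$. Thus (11) controls the exponential term of $q_j$. For the other term, treating $s\le1/u$ and $1/u<s\le\delta/4$ separately gives

$$\Big(\frac{h_j}{h_j+\varepsilon_j+s}\Big)^p(e^{us}-1)\le2u\,h_j^p(h_j+\varepsilon_j)^{1-p}+h_j^pu^pe^{u\delta/4}.$$

The last terms sum over $J$ to $u^pe^{-u\delta/4}$, which is bounded in $u$. Apply (10) to $U'_j$, with the supremum restricted to $s\le\delta/4$. We obtain

$$P\Big\{\sum_JU_j'>\delta\Big\}\le C\,e^{-u\delta+Ccu}.$$

For small $c$, this is at most $Ce^{-u\delta/2}=C\pi$. ∎

*Proof of Theorem 2, i) and ii):* Condition (9) implies (8). Condition (8) implies $d_j(c)<c$ for large $j$, for each $c$. Since $\varepsilon_j\to0$, it follows that $n_j\to\infty$. Fix $y>q^*$ and $\delta>0$, and take $c$ from Lemma 2.

For i), fix $t$ and apply (6) to $I(k,t)$ and $I(k+t,t)$. In a light class, Lemma 2 gives

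$$\limsup_jP\{Q_j>y+3\delta\}\le e^{-\rho(t-1)}+2e^{-c't}.$$

In the $L_p$ class, $h_j^p\le2^{p-1}g_j$ for large $j$, so (8) gives $\sum_{I(k,t)}h_j^p\to0$. The same bound then holds without its last term. Let $t\to\infty$.

For ii), start from a large $k_1$ and define

$$t_m=\min(\tau_{k_m}(c)-1,\ k_m),\qquad k_{m+1}=k_m+t_m,\qquad J_m=I(k_m,t_m).$$

By (9) and the monotonicity of $\tau_k(\cdot)$, $\sum_me^{-xt_m}<\infty$ for every $x>0$. The $J_m$ are disjoint and cover all large integers. By Lemma 2, the bounds (6) for the pairs $J_m,J_{m+1}$ are summable. The Borel–Cantelli lemma gives $\limsup Q_j\le y+3\delta$ almost surely. Since $y>q^*$ and $\delta>0$ are arbitrary, ii) follows. ∎

Part iii) is proved in the Appendix.

## V. Choice of the Search Parameters

The criterion (9) becomes simple when the exploration probability is constant.

*Corollary:* Let $\alpha_j=\alpha\in(0,1)$, and consider arbitrary strategy sets.

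i) If $\theta_j$ is nondecreasing, strong consistency for a light class is equivalent to

$$\frac{\sqrt{n_j}+n_j\varepsilon_j}{\log j}\to\infty .$$

ii) If $1<p<\infty$ and $\lambda_{Tj}\le\lambda_{Bj}$, strong consistency for $L_p$ is equivalent to $\sum n_j^{1-p}<\infty$.

*Proof:* The interval $I(k,t)$ has between $t$ and $2t/\alpha$ elements, all at least $k$.

For i), note that $d_j(c)\le C_c/\theta_j$ and that the indicators in $g_j$ vanish on $I(k,t)$ when $t<\theta_k$. Thus $\tau_k(c)$ is at least a constant multiple of $\theta_k$, which gives sufficiency.

Conversely, let $\theta_N\le\Lambda\log N$ for infinitely many $N$, and put $t=\lceil\Lambda\log N\rceil$. For large such $N$ and $k\le\alpha N/2$, each $j\in I(k,t)$ has $\theta_j\le t$. Hence $g_j\ge t/n_j\ge1/t$ and $\tau_k(c)\le t$. So (9) fails for $c<1/\Lambda$.

For ii), put $\beta=\min(1/2,1-1/p)$, so that $g_j\le2n_j^{-\beta}$. If $\tau_k(c)=t$, some $j\in I(k,t)$ has $n_j^\beta\le4t/(\alpha c)$. Given $j$ and $t$, at most $t$ values of $k$ are possible. Therefore

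$$\sum_ke^{-c\tau_k(c)}\le\sum_j\ \sum_{t\ge\alpha cn_j^\beta/4}te^{-ct}\le C\sum_jn_j^{1-p}.\qquad∎$$

*Remark 3:* Let $\alpha_j=(j+1)^{-a}$ with $0<a<1$, $\lambda_{Bj}=\lambda_{Tj}=\lceil j^\omega\rceil$ with $\omega>0$, and $\varepsilon_j=0$. A block near $j$ has order $j^a$ elements. For $t\le k$, the terms of $g_j$ that do not involve $t$ sum over $I(k,t)$ to order $tj^{a-\omega\beta}$, with $\beta=1/2$ for light classes. Theorems 1 and 2 give the following exact conditions, where $1<p<\infty$.

| Strategy set and noise | Weak consistency | Strong consistency |
|---|---|---|
| finite, light | always | always |
| finite, $L_p$ | $\omega(p-1)\ge a$ | $\omega(p-1)\ge1$ |
| arbitrary, light | $\omega>2a$ | $\omega>2a$ |
| arbitrary, $L_p$ | $\omega\beta>a$ | $\omega\beta>a$ and $\omega(p-1)>1$ |

For the second row, [1] requires $p\ge2$, together with $\omega p/2>a$ and $\omega p/2>1$, respectively.

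The counterexamples for Theorem 2 use an unfavorable rule $p_{1j}$. When $\alpha_j=1$ there is no such rule, and the critical rate is slightly lower.

*Theorem 3:* Let $\alpha_j=1$ and $\psi_j=\sqrt{n_j\log n_j}+n_j\varepsilon_j$.

i) If $\psi_j/\log j\to\infty$, the schedule is strongly consistent for sub-Gaussian environments on arbitrary strategy sets.

ii) Suppose that $\psi_j$ is nondecreasing and $\liminf\psi_j/\log j<\infty$. Let $Z=[0,1]$ and $Q(x)=x$. Let $p_0$ be uniform, and let the noise be standard normal or equiprobable on $\pm1$. Then $\limsup Q_j>0$ almost surely.

The proof is in the Appendix.

*Remark 4:* Let $\varepsilon_j=0$, let $\alpha_j=\alpha>0$, and let $n_j$ be nondecreasing. Strong consistency for a light class then holds exactly when

- $n_j/\log j\to\infty$, for finite sets;
- $n_j\log\log j/\log^2j\to\infty$, for arbitrary sets and $\alpha=1$;
- $n_j/\log^2j\to\infty$, for arbitrary sets and $\alpha<1$.

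*Remark 5:* Remark 3 of [1] recommends positive thresholds on empirical grounds. By Theorem 1, vanishing thresholds have no effect on consistency for finite sets. On arbitrary sets they help, and the relevant quantity is $n_j\varepsilon_j$.

For example, take constant $\alpha>0$, $n_j\sim(\log j)^{3/2}$ and $\varepsilon_j\sim(\log j)^{-2/5}$. This schedule is strongly consistent for light classes. (The sufficiency proof of the Corollary uses only the minimum of $\theta_j$ over $j\ge k$.) Yet $n_j\varepsilon_j^2=o(\log j)$, so under standard normal noise $\Delta_j>\varepsilon_j$ infinitely often.

## VI. Conclusion

For vanishing thresholds, the schedules under which the search of [1] always converges have been characterized on finite strategy sets. They have also been characterized on arbitrary sets under the restrictions of Theorem 2 iii), and for pure random search with light noise and monotone $\psi_j$. Outside these cases, our conditions for arbitrary sets are only shown to be sufficient. The results concern guarantees over a whole class: a particular environment or a well-chosen rule $p_{1j}$ may need fewer measurements.

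## Appendix

### A. Proof of Theorem 2, iii)

By Theorem 1 we may assume $n_j\to\infty$. Choose $a_0>0$ with $1-\alpha_j\ge a_0$ for large $j$. Only large $j$ are used below. Fix $c\in(0,1)$.

*The environment.* Let $Z=[0,1]\times\{0,1,2,\dots\}$ and $Q(x,i)=x$. Let $p_0$ put mass $c/8$ on $(0,0)$ and the rest on $(1,0)$, so that $q^*=0$. Call a draw of the first atom from $p_0$ a *reset*.

We shall choose deterministic numbers $s_j\in[0,1]$. The distribution $p_{1j}$ is concentrated at a point with first coordinate $\min(Q_j+s_j,1)$. There are two kinds of step.

A *plain step* uses the label $i=0$, which has the noise $\sigma\xi$ of (4).

A *heavy step* is used only in the $L_p$ case, where $n_j=\lambda_{Tj}$. It requires $s_j\ge\max(h_j,\varepsilon_j)$ and uses the label $i=j$. The noise for this label takes each of the values $\pm3n_js_j$ with probability $(n_js_j)^{-p}/2$, and is zero otherwise. Its $p$th absolute moment is $3^p$.

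Unused labels get the noise $\sigma\xi$. The environment thus belongs to the required class, and all its noises are symmetric.

A heavy step is accepted if exactly one trial noise is nonzero, that noise is negative, and the average basepoint noise is nonnegative. Since $(n_js_j)^{-p}\le1/n_j$, this has probability at least

$$(h_j/s_j)^p/(4e).\tag{12}$$

If $\sum n_j^{1-p}=\infty$, take heavy steps with $s_j=1$. By (12) and the conditional Borel–Cantelli lemma, $Q_j=1$ infinitely often. This proves the necessity of the extra condition in ii).

*One climb.* Let $k$ be large, $t=\tau_k(c)<\infty$ and $J=I(k,t)$. Let $r_j$ be $a_0$ times the bound (4) or (12), according to the kind of step.

The probability of no reset in $J$ is at least $e^{-cA(J)/4}\ge e^{-ct/2}$. Given this event, $Q_j$ does not decrease on $J$. At each iteration, the prescribed step is proposed and accepted with conditional probability at least $r_j$. Let $B_j$ be independent Bernoulli variables with parameters $r_j$, and put $S=\sum_Js_jB_j$. For $\delta\le1$,

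$$P\{Q_{1+\max J}\ge\delta\mid\mathcal F_{\min J}\}\ge e^{-ct/2}P\{S\ge\delta\}.\tag{13}$$

We claim that the steps on $J$ can be chosen so that

$$P\{S\ge\delta\}\ge\kappa_1e^{-ct/2},\tag{14}$$

with $\delta,\kappa_1>0$ independent of $k$.

First suppose that the class is $L_p$, or that $\sum_Jd_j(c)\ge c/2$. A plain step with $s_j=n_j^{-1/2}$ has $s_jr_j\ge a_0\kappa e^{-1}d_j(c)$. A heavy step with $s_j=h_j+\varepsilon_j$ has

$$s_jr_j=a_0h_j^p(h_j+\varepsilon_j)^{1-p}/(4e).$$

Choose the better available step at each $j$. By (7), $\mu=ES$ is bounded below by a positive constant. Also $\operatorname{Var}S\le\mu$. The Paley–Zygmund inequality gives $P\{S\ge\mu/2\}\ge\mu/(4+4\mu)$, which proves (14).

Otherwise the class is light, and $\sum_Ht/n_j\ge c/2$, where $H=\{j\in J:\theta_j\le t\}$. Put

$$\Lambda=2+\log\frac1{a_0\kappa},\qquad\eta=\frac c{4\Lambda}.$$

Steps not specified below are plain steps of size zero.

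If $t/n_j>\eta$ for some $j\in H$, use a single plain step of size $\eta$ at that $j$. Since $\varepsilon_j\le\eta$ for large $k$,

$$r_j\ge a_0\kappa e^{-2n_j\eta^2}\ge a_0\kappa e^{-2\eta t}\ge a_0\kappa e^{-ct/2}.$$

If there is no such $j$, choose $H'\subset H$ with $\eta\le\sum_{H'}t/n_j\le2\eta$, and use plain steps $s_j=t/n_j$ on $H'$. On $H$, both $1$ and $n_j\varepsilon_j^2$ are at most $t^2/n_j$. Thus $r_j\ge e^{-\Lambda t^2/n_j}$, and

$$\prod_{H'}r_j\ge e^{-2\Lambda\eta t}=e^{-ct/2}.$$

In either case (14) holds for any $\delta\le\eta$.

*Repeated climbs.* We can prescribe these steps simultaneously on any disjoint family of intervals $I(k,\tau_k(c))$ with $k$ large. By (13) and (14), each interval then ends with $Q\ge\delta$ with conditional probability at least $\kappa_1e^{-c\tau_k(c)}$.

If (8) fails for $c$, there is an infinite disjoint family with bounded $\tau_k(c)$. The search then does not converge in probability.

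If (9) fails for $c_0$, take $c=c_0/2$. By monotonicity, $\sum_ke^{-2c\tau_k(c)}=\infty$. Consider the finite integer intervals $[k,k+\tau_k(c))$ with $k$ large. As in Vitali's covering lemma, select a maximal disjoint family among those of length one, extend it maximally by intervals of length two, and so on.

Every interval meets a selected one of no greater length. A selected interval of length $t_0$ meets at most $2t$ intervals of length $t\ge t_0$. Hence

$$\infty=\sum_{k\text{ large}}e^{-2c\tau_k(c)}\le\sum_{k\text{ selected}}\ \sum_{t\ge\tau_k(c)}2te^{-2ct}\le C\sum_{k\text{ selected}}e^{-c\tau_k(c)}.$$

The conditional Borel–Cantelli lemma gives $Q_j\ge\delta$ infinitely often, almost surely. ∎

### B. Proof of Theorem 3

*Part i).* The hypothesis implies $n_j\to\infty$. Fix $y,\delta,\rho$ as in Lemma 1. For large $N$, put $\ell=\log N$, $t=\lceil2\ell/\rho\rceil$ and $J=[N-t,N)$.

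Fix $R>0$, and take $M$ large in terms of $R$ and $b$. For large $N$, each $j\in J$ satisfies $n_j\varepsilon_j\ge M\ell$ or $n_j\log n_j\ge M^2\ell^2$. In the first case, $bn_j(s+\varepsilon_j)^2\ge R\ell s$. In the second, $n_j\ge M^2\ell^2/(3\log\ell)$, so

$$R\ell s-bn_js^2\le\frac{R^2\ell^2}{4bn_j}\le\log\ell .$$

In both cases,

$$e^{-bn_j(s+\varepsilon_j)^2}\le\ell\,e^{-R\ell s},\qquad s\ge0.\tag{15}$$

By (5), with probability at least $1-N^{-2}$, we have $Q_i\le x_0:=y+\delta$ for some $i\in[N-t,N]$. Suppose that this happens and that $Q_N>y+2\delta$. Consider the successive record values of the basepoint above $x_0$ after time $i$. They give iterations $i_1<\cdots<i_l$ in $J$ such that

a) the trial values $x_m=Q(w^*_{i_m})$ satisfy $x_0<x_1<\cdots<x_l$ and $x_l>x_0+\delta$;

b) at each $i_m$, the trial point is accepted against a basepoint of value at most $x_{m-1}$.

Fix the indices. The trial points are i.i.d., so a) has probability at most $1/l!$. Given all trial points, on a), successive conditioning with (1) and (15) bounds the probability of b) by $\ell^le^{-R\ell\delta}$. Therefore

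$$P\{Q_N>y+2\delta\}\le N^{-2}+e^{-R\ell\delta}\sum_l\binom tl\frac{\ell^l}{l!}\le N^{-2}+e^{2\sqrt{t\ell}-R\ell\delta}.$$

For $R$ large enough, this is summable in $N$. The Borel–Cantelli lemma proves i).

*Part ii).* There are $\Lambda$ and arbitrarily large $N$ with $\psi_N\le\Lambda\ell$, where $\ell=\log N$. For $j\in[N/2,N]$, monotonicity gives $n_j\varepsilon_j\le\Lambda\ell$ and $n_j\le C\ell^2/\log\ell$. Put $s_j=\varepsilon_j+(\log\ell)/\ell$. For large such $N$, the $s_j$ are uniformly small, and

$$n_js_j\le C\ell,\qquad e^{-\ell s_j}\le1/\ell\le\min(s_j,\kappa).$$

If $Q_j<1/2$, the trial point falls in $[Q_j+s_j,Q_j+2s_j]$ with probability $s_j$. By (3), it is then accepted with probability at least $\kappa e^{-9Kn_js_j^2}$. So the basepoint rises by at least $s_j$ with conditional probability at least $e^{-C_1\ell s_j}$. Here $C_1\ge2$ does not depend on $N$.

Let $\delta=1/(4C_1)$. Cut $[N/2,N]$ into consecutive intervals with $\delta\le\sum s_j\le2\delta$, discarding a remainder. Each has at most $\ell$ elements, so there are at least $N/(3\ell)$ of them. Given the past, the basepoint is at or above $\delta$ at some time during or at the end of each interval with probability at least $e^{-2C_1\delta\ell}=N^{-1/2}$. Thus

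$$P\{Q_j<\delta\text{ for all }j\in[N/2,N+1]\}\le e^{-\sqrt N/(3\ell)}.$$

The right side tends to zero along the chosen $N$. Hence $Q_j\ge\delta$ infinitely often, almost surely. ∎
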